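# On Robust Concepts and Nearly Optimal Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation does not say how large a neural network must be. Deshpande and Karmalkar showed that a boolean function with noise sensitivity $\mathrm{NS}_\epsilon(f)=O(\delta\sqrt\epsilon)$ is $\delta$-close to a two-layer linear threshold circuit whose size is independent of the dimension. Their bound is doubly exponential in $1/\epsilon$.

We improve both the conclusion and the hypothesis. Under the same hypothesis, $(1/\epsilon)^{O(1/\sqrt\epsilon)}$ hidden nodes with weights $\pm1$ suffice, which is optimal up to a logarithm in the exponent. We also find the exact constant at which dimension-free size stops being possible. Every $f$ is approximated by boundedly many hidden nodes with error arbitrarily close to $\pi\,\mathrm{NS}_\epsilon(f)/(2\arccos((1-2\epsilon)^2))$. This constant is optimal for every $\epsilon$, and no junta theorem can attain it.

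## 1 Introduction

One hidden layer is enough to approximate any continuous function on a compact set (Cybenko, 1989; Hornik et al., 1989). That layer may have to be exponentially wide in the dimension, so one would like a natural property of a concept that makes a small network sufficient.

Deshpande & Karmalkar (2017) proposed robustness to random noise. Their Theorem 1 says that if $f:\{-1,1\}^n\to\{-1,1\}$ has $\mathrm{NS}_\epsilon(f)\le c\delta\sqrt\epsilon$, for a small constant $c$, then $f$ is $\delta$-close to a depth-2 linear threshold circuit with size and weights at most
$$2^{(1/\delta\epsilon)^{O(1/\epsilon)}}.$$
The proof approximates $f$ by a junta, that is, a function of few coordinates, using the theorem of Bourgain (2002). It then spends a hidden node on each positive entry of the junta's truth table.

Both steps lose something. The truth table ignores the robustness of the junta itself. Passing to a junta ignores the ability of one neuron to read all the coordinates. This paper determines the first loss up to a logarithm in the exponent, and the best possible constant in place of the second.

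## 2 Our Results

The noise sensitivity $\mathrm{NS}_\epsilon(f)$ is the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $\epsilon$. Two functions are $\delta$-close if they differ on at most a $\delta$ fraction of the inputs. Throughout, $0<\epsilon<1/2$ and $\rho=1-2\epsilon$.

The first result keeps the hypothesis of Deshpande and Karmalkar. It removes one exponential, all dependence of the size on $\delta$, and the large weights.

**Theorem 1.** *Every $f:\{-1,1\}^n\to\{-1,1\}$ is $O(\mathrm{NS}_\epsilon(f)/\sqrt\epsilon)$-close to a depth-2 linear threshold circuit with*
$$(1/\epsilon)^{O(1/\sqrt\epsilon)}$$
*hidden nodes. The circuit reads $2^{O(1/\sqrt\epsilon)}$ variables, its hidden nodes have fan-in at most $1/\sqrt\epsilon$, and every wire has weight $\pm1$. All implied constants are absolute.*

The second result weakens the hypothesis. Put
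$$\kappa=\kappa(\epsilon)=\frac2\pi\arccos(\rho^2).$$
Then $\sqrt\epsilon\le\kappa\le1$, and $\kappa\sim\frac{4\sqrt2}{\pi}\sqrt\epsilon$ as $\epsilon\to0$.

**Theorem 2.** *For $0<\gamma<1/2$ there is $M=\exp(\mathrm{poly}(1/\epsilon,1/\gamma))$ such that every $f:\{-1,1\}^n\to\{-1,1\}$ is*
$$\bigl(\mathrm{NS}_\epsilon(f)/\kappa+\gamma\bigr)\text{-close}$$
*to a depth-2 linear threshold circuit with at most $M$ hidden nodes. The output node has unit weights, and the hidden nodes have integer weights of magnitude at most $M\sqrt n$.*

This is out of reach of juntas. As $n\to\infty$, majority has noise sensitivity tending to $\arccos(\rho)/\pi$, and its distance from juntas of any fixed size tends to $1/2$. So a junta theorem can at best have $\arccos\rho$ in place of $\arccos(\rho^2)$. For small $\epsilon$ this loses a factor $\sqrt2$.

The third result limits any further improvement, even with arbitrary depth and arbitrary real weights.

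**Theorem 3.**

*(a) For every $c>0$ there is $c'>0$ such that the following holds for all small $\epsilon$ and all $2^{-c'/\sqrt\epsilon}\le\delta\le1/8$. Some $f$ with $\mathrm{NS}_\epsilon(f)\le c\delta\sqrt\epsilon$ is not $\delta$-close to any linear threshold circuit with at most $2^{c'/\sqrt\epsilon}$ nodes.*

*(b) Fix $\epsilon,\gamma\in(0,1/2)$ and an integer $a\ge0$, and let $\delta=2^{-a-1}$. There is $c'>0$ such that, for all large $n$, some $f$ on $n$ bits with $\mathrm{NS}_\epsilon(f)\le(\kappa+2a\epsilon)\delta+\gamma$ is not $(\delta-\gamma)$-close to any linear threshold circuit with at most $c'n/\log n$ nodes.*

The case $a=0$ shows that $\kappa$ cannot be increased in Theorem 2 for any $\epsilon$. Since $2a\epsilon=o(\kappa)$ as $\epsilon\to0$, the constant is also asymptotically sharp at each fixed error $2^{-a-1}$.

### 2.1 Obstacles to improvements

Theorems 1 and 3(a) differ by a factor $\log(1/\epsilon)$ in the exponent, and we do not close this gap. Our proof concentrates the Fourier spectrum of $f$ on $(1/\epsilon)^{O(1/\sqrt\epsilon)}$ sets. Removing the logarithm from that statement would concentrate every function of total influence $K$ on $2^{O(K)}$ sets, up to constant error. This is a well-known open consequence of the Fourier entropy-influence conjecture of Friedgut & Kalai (1996).

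In Theorem 2 only the number of nodes and the output weights are independent of $n$. The example of majority shows that the number of variables read must grow with $n$.

We now outline the proofs. For Theorem 1, we pass to a junta, fix a random half of its variables, and repeat. The restricted functions tolerate twice the noise rate, so the junta errors form a geometric series. For Theorem 2, we condition on the influential coordinates and on a few linear forms. The gradient in the remaining directions then has high rank. Noise must rotate such a gradient, which turns the correlation $\rho$ into $\rho^2$ in Borell's inequality. Duality converts this into a network.

## 3 Related Work

Kindler et al. (2018) sharpened Bourgain's theorem: Fourier weight at most $\delta/\sqrt k$ above level $k$ implies $O(\delta)$-closeness to a junta of size $2^{O(k)}/\delta^{O(1)}$. Filmus & Minzer (2026) give a version for biased measures. Taking $k\approx1/\epsilon$ and keeping the junta's monomials of degree $O(1/\sqrt\epsilon)$ gives networks of size $(2^{1/\epsilon}/\delta)^{O(1/\sqrt\epsilon)}$. This is the best bound we know how to read off from earlier statements. Theorem 1 lowers its exponent from $\epsilon^{-3/2}$ to $\epsilon^{-1/2}\log(1/\epsilon)$.

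Kelman et al. (2020), building on Bourgain & Kalai (1997), concentrate functions of total influence $K$ on $2^{O(K\log K)}$ Fourier coefficients. Noise stability gives no dimension-free bound on total influence, so their theorem does not apply directly. Lemma 9 extends their bound to this weaker hypothesis. Reducing the degree by random partitions is their idea, and Han (2023) also tracks the Fourier coefficients of restrictions. Lemma 7 follows Bourgain's scheme of restrictions at dyadic scales, as do Eldan et al. (2022), who obtain optimal junta sizes from moments of the sensitivity.

Mossel & Neeman (2016) constructed noise-stable quadratic threshold functions that are uncorrelated with every halfspace. Lemma 13 with $u=f$, together with Theorem 3(b), shows that $\arccos(\rho^2)/\pi$ is exactly the noise sensitivity at which this becomes possible. Lemma 11 adapts the semigroup proof of Borell's inequality by Mossel & Neeman (2015), and the additional ingredient is Lemma 10. That high-rank polynomials behave like fresh Gaussian variables is the theme of the regularity lemmas of De & Servedio (2014) and Jones (2026), which we do not use. Our last step follows the minimax proof of the hard-core lemma (Impagliazzo, 1995; Holenstein, 2005) and Maurey's sampling argument (see Barron, 1993).

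## 4 Preliminaries

We use the Fourier notation of O'Donnell (2014). In particular, $T_\rho$ is the noise operator, $\mathrm{Inf}_i(g)=\sum_{S\ni i}\hat g(S)^2$, and $I(g)=\sum_S|S|\hat g(S)^2$. For boolean $f$,
$$\mathrm{NS}_\epsilon(f)=\tfrac12\sum_S(1-\rho^{|S|})\hat f(S)^2 .$$
Logarithms are natural unless marked otherwise, and $|\cdot|$ is the Euclidean norm on vectors.

**Definition 1.** A linear threshold function (LTF) is $\operatorname{sgn}(\sum_iw_ix_i-w_0)$, with weights $w_i$, threshold $w_0$, and $\operatorname{sgn}0=1$. Constants count as LTFs. A depth-2 linear threshold circuit is an LTF of LTFs, the latter being its hidden nodes.

**Definition 2.** For $J\subseteq[n]$, a point of the *mixed space* is $X=(x_J,G)$. Here $x_J$ consists of uniform signs, and $G$ is an independent standard Gaussian vector indexed by $[n]\setminus J$. We write $Y$ for a coordinatewise $\rho$-correlated copy of $X$.

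The next lemma is standard; see O'Donnell (2014, Chapters 9–11).

**Lemma 1.** *On the cube and on mixed spaces:*

*(a) $\mathbb E\,\varphi(X)\varphi(Y)\le\|\varphi\|_{1+\rho}^2$.*

*(b) $\mathbb ER^4\le9^k(\mathbb ER^2)^2$ for multilinear $R$ of degree at most $k$.*

*On the cube, for real $h$ and positive $W$:*

*(c) $\mathbb E[h^2\log W]\le2I(h)+\mathbb E[h^2]\log\mathbb EW$.*

Part (c) combines the log-Sobolev inequality with the variational formula for entropy.

**Lemma 2** (Mossel et al., 2010)**.** *If $R$ is multilinear of degree at most $k$, $\psi\in C^3(\mathbb R)$, and $x$ is uniform on the cube, then*
$$|\mathbb E\psi(R(x))-\mathbb E\psi(R(X))|\le2^{O(k)}\|\psi'''\|_\infty\sum_{i\notin J}\mathrm{Inf}_i(R)^{3/2}.$$

This is the usual replacement argument, run only outside $J$. Replacing coordinate $i$ costs $O(\|\psi'''\|_\infty\mathbb E|\partial_iR|^3)$, which Lemma 1(b) bounds.

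**Lemma 3** (De et al., 2014)**.** *Every LTF on $n$ bits is $\zeta$-close to an LTF with integer weights satisfying $\sum_iw_i^2\le n(1/\zeta)^{O(\log^2(1/\zeta))}$.*

**Definition 3.** For real $g$ on the cube, $\Lambda_\epsilon(g)=\mathbb E|g(x)-g(y)|$, where $y$ is $x$ with noise rate $\epsilon$. The restriction $g_{A,z}$ leaves the coordinates in $A$ free and fixes the others to $z$, which is always chosen uniformly.

**Lemma 4.** *Neither applying $T_\rho$ nor averaging out coordinates increases $\Lambda_\epsilon$. If $A$ contains each element of a fixed set $U$ independently with probability $q\ge2\epsilon$, then $\mathbb E_{A,z}\Lambda_{\epsilon/q}(g_{A,z})\le\Lambda_\epsilon(g)$.*

*Proof.* Both operations average translates of $g$, and $\Lambda_\epsilon$ is convex and translation invariant. The last expectation equals $\mathbb E|g(x)-g(y')|$, where $y'$ has noise rate $\epsilon$ on $U$ and no noise elsewhere. For boolean $g$ the claim follows from $1-\rho^{|S\cap U|}\le1-\rho^{|S|}$. For general $g$, integrate over the level sets. □

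**Definition 4.** Let $\Phi$ and $\phi$ be the Gaussian distribution function and density. Let $Z_1,Z_2$ be standard Gaussians with correlation $r=\rho^2$. For $a,b\in(0,1)$, let $D(a,b)$ be the probability that exactly one of $Z_1\le\Phi^{-1}(a)$ and $Z_2\le\Phi^{-1}(b)$ holds.

**Lemma 5.** *The function $D$ is 1-Lipschitz in each variable, and*
$$\tfrac\kappa2\bigl(\min(a,1-a)+\min(b,1-b)\bigr)\le D(a,b)\le a+b-2ab.$$
*Also $D_{aa},D_{bb}>0>D_{ab}$ and $D_{aa}D_{bb}=r^2D_{ab}^2$. On $[\sigma,1-\sigma]^2$ we have $|D_{ab}|\le2/(\sigma\sqrt\epsilon)$.*

*Proof.* Let $s=\Phi^{-1}(a)$ and $t=\Phi^{-1}(b)$, and let $\omega$ be the joint density at $(s,t)$. Then
$$D_a=1-2\Phi\Bigl(\frac{t-rs}{\sqrt{1-r^2}}\Bigr),\quad D_{aa}=\frac{2r\omega}{\phi(s)^2},\quad D_{bb}=\frac{2r\omega}{\phi(t)^2},\quad D_{ab}=\frac{-2\omega}{\phi(s)\phi(t)}.$$
This gives the claims about derivatives, since $|D_{ab}|\le2e^{t^2/2}/\sqrt{1-r^2}$ and $\sigma\le e^{-t^2/2}$.

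The upper bound on $D$ holds because the two events are positively correlated. Their joint probability is a positive semidefinite kernel in $(a,b)$, so $2D(a,b)\ge D(a,a)+D(b,b)$. The formula for $D_a$ shows that $a\mapsto D(a,a)$ is concave. It vanishes at $0$ and $1$, and equals $\kappa/2$ at $1/2$. Hence it is at least $\kappa\min(a,1-a)$. □

## 5 Proof of Theorem 1

In this section $g$ maps a cube to $[-1,1]$. We first need a junta theorem whose error is proportional to $\Lambda_\epsilon(g)$, with no additive term.

**Lemma 6.** *Let $h_j=\hat g(\{j\})$ and $0<\alpha\le1/2$. Then*
$$H:=\sum_j\min(h_j^2,\sqrt\alpha\,|h_j|)\le6\Lambda_\alpha(g)/\sqrt\alpha .$$

*Proof.* Let $v_j$ be $h_j$ clipped to $[-\sqrt\alpha,\sqrt\alpha]$. Then $H=\langle h,v\rangle\ge|v|^2$ and $|v|\le1$. Put $t_j=v_j/(4\sqrt\alpha)$, and write $1-\alpha+\alpha e^{\mathrm it_j}=r_je^{\mathrm i\theta_j}$ in polar form. As $|t_j|\le1/4$, the angle $\theta_j$ has the sign of $v_j$, and
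$$\sqrt\alpha\,|v_j|/8\le|\theta_j|\le\sqrt\alpha\,|v_j|/2,\qquad r_j^2\ge1-\alpha t_j^2 .$$
Thus $R=\prod_jr_j$ satisfies $R^2\ge15/16$.

Let $y$ be $x$ with noise rate $\alpha$, and put $\psi(x,y)=\sin(\langle t,x-y\rangle/2)$. This function is antisymmetric, and $\mathbb E[\psi\mid x]=R\sin\langle\theta,x\rangle$. Therefore
$$\Lambda_\alpha(g)\ge\mathbb E[(g(x)-g(y))\psi]=2R\,\mathbb E[g(x)\sin\langle\theta,x\rangle]\ge2R\Bigl(\langle h,\theta\rangle-\tfrac16\mathbb E|\langle\theta,x\rangle|^3\Bigr).$$
Here $\langle h,\theta\rangle\ge\sqrt\alpha H/8$, and the subtracted term is at most $|\theta|^3/2\le\sqrt\alpha H/32$. Finally, $2R\cdot\frac3{32}\ge\frac16$. □

**Lemma 7.** *Let $d\ge1$ be an integer with $\epsilon d\le1/4$. There is a set $J$ with $|J|\le4d\,9^d\epsilon^{-3/2}$ and*
$$\sum_{S\not\subseteq J,\ |S|\le d}\hat g(S)^2\le200\,\Lambda_\epsilon(g)/\sqrt\epsilon .$$

*Proof.* Let $J$ consist of the $i$ with $\sum_{S\ni i,|S|\le d}\hat g(S)^2>\epsilon^{3/2}9^{-d}/4$. These sums total at most $d$, which bounds $|J|$.

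Fix a power of two $m\le d$ and put $\alpha=2m\epsilon$. Let $A$ contain each coordinate outside $J$ independently with probability $1/(2m)$. For $i\in A$, let
$$h_i(z)=\widehat{g_{A,z}}(\{i\})=\sum_{S\cap A=\{i\}}\hat g(S)\chi_{S\setminus A}(z),$$
and let $a_i(z)$ be the part of this sum with $|S|\le d$.

For real $a$ and $|h|\le1$ we have
$$ah\le a^2/4+\min(h^2,\sqrt\alpha|h|)+\alpha^{-3/2}a^4 .$$
Indeed, if $|h|\le\sqrt\alpha$, use $ah\le a^2/4+h^2$. If $|a|\le\sqrt\alpha<|h|$, the middle term suffices. If $|a|>\sqrt\alpha$, the last term suffices.

Now $\mathbb E_za_ih_i=\mathbb E_za_i^2$. Since $i\notin J$, Lemma 1(b) gives $\mathbb E_za_i^4\le\alpha^{3/2}\,\mathbb E_za_i^2/4$. The displayed inequality and Lemma 6 then yield
$$\sum_{i\in A}\mathbb E_za_i^2\le12\,\mathbb E_z\Lambda_\alpha(g_{A,z})/\sqrt\alpha .$$

Average over $A$ and apply Lemma 4. A set $S$ with $m\le|S\setminus J|<2m$ meets $A$ in exactly one element with probability at least $1/(2e)>1/6$. So the sets of this kind with $|S|\le d$ have total weight at most $72\Lambda_\epsilon(g)/\sqrt{2m\epsilon}$. Summing over $m$ finishes the proof. □

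We describe a small family of sets by a function $w$ from sets to $[0,1]$ whose norm $\|w\|_p=(\sum_Sw(S)^p)^{1/p}$ is bounded. The next lemma is in the spirit of Shearer's inequality. It assembles such functions from random halves of the coordinates, at the price of slightly more than doubling $p$.

**Lemma 8.** *Let $\nu\ge1$ and $|J|\le e^\nu$. Let $p\ge3\nu$ be an integer and $P=2p+16\nu$. For each $A\subseteq J$, let $w_A$ be a nonnegative function on the subsets of $A$. Put $w(S)=\mathbb E_Aw_A(S\cap A)$ for $S\subseteq J$, with $A$ uniform. Then*
$$\|w\|_P\le e^{2/P}\bigl(\mathbb E_A\|w_A\|_p^p\bigr)^{1/p}.$$

*Proof.* We first show that if $a,b\ge0$ and $a^p+b^p\le2$, then $m=(a+b)/2$ satisfies
$$m^P\le(ab)^p+e^{-\nu}.\tag{1}$$
We have $m\le1$, and we may assume $m^P>e^{-\nu}$. So $m=e^{-\mu/p}$ with $0\le\mu\le\nu/2$. Write $\{a,b\}=\{m(1\pm t)\}$ with $0\le t\le1$. Then
$$e^\mu\ge\frac{(1+t)^p+(1-t)^p}2\ge\max\bigl(1+p^2t^2/4,\ 2^{pt-1}\bigr).$$
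Use the first bound when $\mu\le1$ and the second otherwise. In both cases $p^2t^2\le8\mu\nu$, and in particular $t^2\le4/9$. Hence
$$(ab)^p=m^{2p}(1-t^2)^p\ge m^{2p}e^{-2pt^2}\ge m^{2p}e^{-16\mu\nu/p}=m^P,$$
which proves (1).

Consider a single coordinate $i$. Let $a=w_\emptyset(\emptyset)$, $b=w_{\{i\}}(\emptyset)$ and $c=w_{\{i\}}(\{i\})$, normalized so that $a^p+b^p+c^p=2$. By (1),
$$\Bigl(\frac{a+b}2\Bigr)^P+\Bigl(\frac{a+c}2\Bigr)^P\le a^p(b^p+c^p)+2e^{-\nu}\le1+2e^{-\nu}.$$
So the one-coordinate linear map has norm at most $(1+2e^{-\nu})^{1/P}$, as a map from $L^p$ of three points of mass $1/2$ to $\ell^P$. The map in the lemma is its $|J|$-th tensor power. Since $p\le P$, Minkowski's integral inequality shows that these norm bounds multiply. □

**Lemma 9.** *Let $\ell\ge\log_2(1/\epsilon)$ be an integer, and let $d$ be a power of two with $\epsilon d\le1/4$. Put $p_d=64(d\log_2d+(2d-1)\ell)$. For every $g$ there is a function $w$ from sets to $[0,1]$ such that:*

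- *$w(\emptyset)=1$ and $\|w\|_{p_d}\le e^{1-1/d}$;*
- *$w$ is supported on the subsets of a set of at most $e^{4(d+\ell)}$ coordinates;*
- *the loss $L(g,w)=\sum_S\hat g(S)^2(1-w(S))$ satisfies*
$$L(g,w)\le800\,\frac{\Lambda_\epsilon(g)}{\sqrt\epsilon}+\Bigl(1+\frac{\log_2d}\ell\Bigr)\frac{I(g)}d .$$

*Proof.* Fix $\ell$ and induct on $d$. For $d=1$, let $w$ be the indicator of $\emptyset$. Its loss is $\operatorname{Var}g\le I(g)$.

Let $d\ge2$, $p=p_{d/2}$ and $\nu=4(d+\ell)$. Then $p\ge32d\ell\ge3\nu$ and $p_d=2p+16\nu$. Take $J$ from Lemma 7, so that $|J|\le e^\nu$. Let $g'=\mathbb E[g\mid x_J]$, viewed as a function on $\{-1,1\}^J$. Treating the sets of size above $d$ separately gives
$$\sum_{S\not\subseteq J}\hat g(S)^2\le200\frac{\Lambda_\epsilon(g)}{\sqrt\epsilon}+\frac{I(g)-I(g')}d.\tag{2}$$

For each $A\subseteq J$ and each $z$, apply the induction hypothesis to $g'_{A,z}$ with parameters $(d/2,2\epsilon)$. Call the result $w_{A,z}$. For uniform $A$ we have $\mathbb E I(g'_{A,z})=I(g')/2$. With Lemma 4, this gives
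$$\mathbb E_{A,z}L(g'_{A,z},w_{A,z})\le800\frac{\Lambda_\epsilon(g)}{\sqrt{2\epsilon}}+\Bigl(1+\frac{\log_2d-1}\ell\Bigr)\frac{I(g')}d.\tag{3}$$

Define
$$w_A(T)=\bigl(\mathbb E_zw_{A,z}(T)^p\bigr)^{1/p},\qquad w(S)=\mathbb E_Aw_A(S\cap A)\quad(S\subseteq J),$$
and let $w$ vanish on all other sets. Lemma 8 gives $\|w\|_{p_d}\le e^{2/p_d}e^{1-2/d}\le e^{1-1/d}$.

It remains to bound the cost of replacing $w_{A,z}$ by $w_A$. Fix $A$ and $T\subseteq A$. There is no cost if $T=\emptyset$ or $w_A(T)=0$. Otherwise put
$$h_T(z)=\widehat{g'_{A,z}}(T),\qquad W(z)=\max\bigl(1,(w_{A,z}(T)/w_A(T))^p\bigr).$$
Then $\mathbb EW\le2$. Since $a-b\le\log(a/b)$ for $0<b\le a\le1$, we have $w_{A,z}(T)-w_A(T)\le\frac1p\log W(z)$. By Lemma 1(c),
$$\mathbb E_z\bigl[h_T^2\,(w_{A,z}(T)-w_A(T))\bigr]\le\frac1p\sum_{S\cap A=T}\widehat{g'}(S)^2\bigl(2|S\setminus A|+\log2\bigr)\le\frac2p\sum_{S\cap A=T}|S|\,\widehat{g'}(S)^2.$$
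Also $\mathbb E_zh_T^2=\sum_{S\cap A=T}\widehat{g'}(S)^2$. Summing over $T$ and averaging over $A$, we obtain
$$L(g',w)\le\mathbb E_{A,z}L(g'_{A,z},w_{A,z})+2I(g')/p.\tag{4}$$

The loss $L(g,w)$ is $L(g',w)$ plus the left side of (2). Combine (2), (3) and (4), using $2/p\le1/(d\ell)$ and $200+800/\sqrt2<800$. □

*Proof of Theorem 1.* Noise sensitivity increases with $\epsilon$, so we may assume $\epsilon\le1/4$. Let $\eta=\mathrm{NS}_\epsilon(f)$ and $g=T_\rho f$. Then
$$\|f-g\|_2^2\le2\eta,\qquad\Lambda_\epsilon(g)\le2\eta,\qquad I(g)\le\eta/\epsilon,$$
where the last bound uses $j\rho^j\le(1-\rho^j)/(1-\rho)$.

Apply Lemma 9 with $\ell=\lceil\log_2(1/\epsilon)\rceil$ and with $d$ the largest power of two that is at most $1/(2\sqrt\epsilon)$. Let $\mathcal F=\{S:|S|\le d,\ w(S)\ge1/2\}$. This family involves $2^{O(1/\sqrt\epsilon)}$ coordinates, and
$$|\mathcal F|\le(2e)^{p_d}=(1/\epsilon)^{O(1/\sqrt\epsilon)} .$$
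The Fourier weight of $g$ outside $\mathcal F$ is at most $2L(g,w)+I(g)/d=O(\eta/\sqrt\epsilon)$. So $R=\sum_{S\in\mathcal F}\hat g(S)\chi_S$ satisfies $\|f-R\|_2^2=O(\eta/\sqrt\epsilon)$.

Round each coefficient of $R$ to the nearest multiple of $1/|\mathcal F|$. This moves $R$ by at most $1/2$ at every point. The sign of the rounded polynomial differs from $f$ only where $|f-R|\ge1/2$, which has probability $O(\eta/\sqrt\epsilon)$.

After scaling, the rounded polynomial is a sum of at most $|\mathcal F|^2$ signed parities, with repetitions. If $|S|=j$, then up to an integer constant $\chi_S$ is an alternating sum of the $j$ functions $\operatorname{sgn}(\sum_{i\in S}x_i-t)$, where $t=1-j,3-j,\dots,j-1$. These functions are the hidden nodes, and there are at most $d|\mathcal F|^2$ of them. □

## 6 Proof of Theorem 2

We begin by showing that noise rotates any vector field that has no preferred direction.

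**Lemma 10.** *Let $u$ be a vector-valued function on a mixed space, and let $\lambda\ge1$. Suppose that $|u|\le b$ everywhere, and that $\mathbb E\langle u,\xi\rangle^2\le b^2e^{-10\lambda}$ for every unit vector $\xi$. Then*
$$\mathbb E\bigl(\langle u(X),u(Y)\rangle-\rho|u(X)||u(Y)|\bigr)_+\le2b^2/\lambda .$$

*Proof.* Assume $b=1$. Put $v=u/\max(|u|,1/\lambda)$ and $q=1+\rho$. For an independent copy $X'$ of $X$, we have $\mathbb E\langle v(X),v(X')\rangle^2\le\lambda^2e^{-10\lambda}\le e^{-8\lambda}$. Since $|v|\le1$,
$$\mathbb Ee^{q^2\lambda\langle v(X),v(X')\rangle}\le1+e^{4\lambda}\,\mathbb E|\langle v(X),v(X')\rangle|\le2 .$$

For an independent standard Gaussian vector $Z$, let $\varphi_Z=\exp(\sqrt\lambda\langle Z,v\rangle-q\lambda|v|^2/2)$. Then
$$\mathbb E_Z\varphi_Z(X)\varphi_Z(Y)=e^{\lambda\langle v(X),v(Y)\rangle-\lambda\rho(|v(X)|^2+|v(Y)|^2)/2}\ge e^{\lambda(\langle v(X),v(Y)\rangle-\rho)}.$$
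Lemma 1(a) and Jensen's inequality give
$$\mathbb Ee^{\lambda(\langle v(X),v(Y)\rangle-\rho)}\le\mathbb E_Z(\mathbb E_X\varphi_Z^q)^{2/q}\le\bigl(\mathbb E_Z(\mathbb E_X\varphi_Z^q)^2\bigr)^{1/q}=\bigl(\mathbb Ee^{q^2\lambda\langle v(X),v(X')\rangle}\bigr)^{1/q}\le2 .$$
As $s_+\le e^{\lambda s}/(e\lambda)$, it follows that $\mathbb E(\langle v(X),v(Y)\rangle-\rho)_+\le1/\lambda$.

If $|u(X)|$ and $|u(Y)|$ are both at least $1/\lambda$, the integrand in the lemma is at most $(\langle v(X),v(Y)\rangle-\rho)_+$. Otherwise it is at most $1/\lambda$. □

In the next lemma $X$ and $Y$ have correlation $\rho$, whereas $D$ is defined with correlation $\rho^2$. Gradients are taken in the Gaussian coordinates.

**Lemma 11.** *Let $F$ map a mixed space to $[\sigma,1-\sigma]$. Suppose $F$ is locally Lipschitz in $G$ and $\mathbb E|\nabla F|^2\le k$, where $k\ge1$. Put $\lambda=k/(\sigma^4\sqrt\epsilon)$. There is a subspace $V$ of dimension at most $ke^{10\lambda}$ such that $\bar F=\mathbb E[F\mid x_J,\Pi_VG]$ satisfies*
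$$\mathbb E D(\bar F(X),\bar F(Y))\le\mathbb ED(F(X),F(Y))+6\sigma .$$

*Proof.* Let $V$ be spanned by the eigenvectors of $\mathbb E[\nabla F\,\nabla F^{\mathsf T}]$ with eigenvalue above $e^{-10\lambda}$. The trace of this matrix bounds $\dim V$ as claimed.

Let $U_s$ be the Ornstein–Uhlenbeck semigroup acting only on the $V^\perp$ component of $G$, and let $\nabla^\perp$ be the gradient along $V^\perp$. Put $F_s=U_sF$ and $u_s=\nabla^\perp F_s=e^{-s}U_s\nabla^\perp F$. Since $|F|\le1$, Mehler's formula gives $|u_s|\le b_s:=(e^{2s}-1)^{-1/2}$. For unit $\xi\in V^\perp$,
$$\mathbb E\langle u_s,\xi\rangle^2\le e^{-2s}e^{-10\lambda}\le b_s^2e^{-10\lambda}.$$
So Lemma 10 applies to $u_s$.

Let $\Psi(s)=\mathbb ED(F_s(X),F_s(Y))$. Gaussian integration by parts along $V^\perp$ gives
$$\Psi'(s)=-\mathbb E\bigl[D_{aa}|u_s(X)|^2+D_{bb}|u_s(Y)|^2+2\rho D_{ab}\langle u_s(X),u_s(Y)\rangle\bigr].$$
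By Lemma 5, the first two terms in the bracket sum to at least $2\rho^2|D_{ab}||u_s(X)||u_s(Y)|$. Hence
$$\Psi'(s)\le2\rho\,\mathbb E\Bigl[|D_{ab}|\bigl(\langle u_s(X),u_s(Y)\rangle-\rho|u_s(X)||u_s(Y)|\bigr)\Bigr]\le\frac{8b_s^2}{\sigma\sqrt\epsilon\,\lambda}.$$

Put $s_0=\sigma^2/k$. Since $b_s^2\le1/(2s^2)$, integration gives $\Psi(\infty)\le\Psi(s_0)+4\sigma$. The Hermite expansion gives $\|F-F_{s_0}\|_2^2\le s_0k=\sigma^2$, so $\Psi(s_0)\le\Psi(0)+2\sigma$. Finally, $F_s\to\bar F$ in $L^2$ as $s\to\infty$. □

Call $u:\{-1,1\}^n\to[-1,1]$ *$\beta$-uncorrelated* if $|\mathbb E\,uh|\le\beta$ for every LTF $h$. Such a function is nearly invisible from any low-dimensional subspace.

**Lemma 12.** *Let $u$ be $\beta$-uncorrelated, let $k\ge1$, and suppose $\zeta:=\beta^{1/(2k+2)}\le1/k$. Let $Q=\sum_{j\le k}c_ju^{=j}$ with $|c_j|\le1$, where $u^{=j}$ is the degree-$j$ part of $u$. On a mixed space, if $|J|+\dim V\le m$ with $m\ge1$, then*
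$$\bigl\|\mathbb E[Q\mid x_J,\Pi_VG]\bigr\|_2\le(2km)^{O(k)}\zeta .$$

*Proof.* For real $a$,
$$e^{\mathrm ia}=1+\int_0^\infty\mathrm ie^{\mathrm it}\mathbf 1_{a>t}\,dt-\int_{-\infty}^0\mathrm ie^{\mathrm it}\mathbf 1_{a<t}\,dt .$$
Take $a=\langle\theta,x\rangle$ with $|\theta|\le1$. Each indicator has correlation at most $\min(\beta,t^{-2})$ with $u$, by the hypothesis and Chebyshev's inequality. Thus $|\mathbb E\,u(x)e^{\mathrm i\langle\theta,x\rangle}|\le5\sqrt\beta$.

Fix $\xi\in\mathbb R^n$ with $|\xi|\le1$, and let
$$\varphi(s)=\mathbb E\Bigl[u(x)\prod_l(1+\mathrm is\xi_lx_l)\Bigr]=\sum_j(\mathrm is)^ju^{=j}(\xi).$$
For $s\in[0,1]$ the product equals $Re^{\mathrm i\langle\theta,x\rangle}$ with $R\le\sqrt e$ and $|\theta|\le1$. So $|\varphi(s)|\le9\zeta^{k+1}$ there. For complex $s$, Cauchy–Schwarz gives $|\varphi(s)|\le e^{|s|^2/2}$. By Cauchy's estimate, $|\varphi^{(j+1)}|\le e^2(j+1)!$ on $[0,1]$.

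The $j$-th forward difference quotient of $\varphi$ at $0$, with step $\zeta$, is an average of $\varphi^{(j)}$ over $[0,j\zeta]$. Therefore, for $j\le k$,
$$|u^{=j}(\xi)|=|\varphi^{(j)}(0)|/j!\le9\cdot2^j\zeta^{k+1-j}+e^2j(j+1)\zeta\le2^{O(k)}\zeta .$$
Write $u^{=j}(\xi)=\langle A_j,\xi^{\otimes j}\rangle$ with $A_j$ symmetric. By polarization, which costs a factor at most $e^j$, every entry of $A_j$ in any orthonormal basis is at most $2^{O(k)}\zeta$ in magnitude.

The conditional expectation in the lemma is multilinear in $x_J$, so its norm is unchanged if $x_J$ is made Gaussian. Then $u^{=j}$ is the Gaussian chaos with kernel $A_j$. Conditioning on the subspace $W=\mathbb R^J\oplus V$ replaces this kernel by $\Pi_W^{\otimes j}A_j$. The resulting chaos has squared norm $j!\,\|\Pi_W^{\otimes j}A_j\|^2\le j!\,m^j2^{O(k)}\zeta^2$. Sum over $j$. □

**Lemma 13.** *For $0<\sigma<1/4$ there is $\beta=\exp(-\mathrm{poly}(1/\epsilon,1/\sigma))$ such that every boolean $f$ and every $\beta$-uncorrelated $u$ satisfy*
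$$\mathbb E|f-u|\ge1-2\,\mathrm{NS}_\epsilon(f)/\kappa-O(\sigma/\kappa).$$

*Proof.* Put $\eta=\mathrm{NS}_\epsilon(f)$, $t=\sigma\epsilon$ and $k=\lceil t^{-1}\log(1/\sigma)\rceil$. Let $P$ and $Q$ be the parts of $T_{1-t}f$ and $T_{1-t}u$ of degree at most $k$. Each truncation has $L^2$ error at most $\sigma$. So on the cube,
$$\mathbb E|P-Q|\le\mathbb E|f-u|+O(\sigma),\qquad\mathbb E\operatorname{dist}(P,[-1,1])^2=O(\sigma^2).\tag{5}$$

Let $J$ consist of the $i$ with $\mathrm{Inf}_i(P)+\mathrm{Inf}_i(P-Q)>\tau$, where $\tau=\sigma^{12}2^{-Ck}$ and $C$ is a large constant. Then $|J|\le5k/\tau$. By mollification, each of $|s|$ and $\operatorname{dist}(s,[-1,1])^2$ is uniformly within $O(\sigma^2)$ of a function with third derivative $O(\sigma^{-4})$. Lemma 2 therefore shows that (5) also holds on the mixed space of $J$. We work there from now on.

Since $\rho^j(1-(1-t)^{2j})\le2tj\rho^j\le\sigma$,
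$$\mathbb EP(X)P(Y)=\sum_{|S|\le k}\rho^{|S|}(1-t)^{2|S|}\hat f(S)^2\ge1-2\eta-2\sigma .$$
Let $F$ be $(1+P)/2$ clipped to $[\sigma,1-\sigma]$. Then $\mathbb E|\nabla F|^2\le k$, and (5) gives $\|2F-1-P\|_2=O(\sigma)$. The upper bound in Lemma 5 now yields $\mathbb ED(F(X),F(Y))\le\eta+O(\sigma)$.

Take $V$ from Lemma 11, and let a bar denote conditional expectation given $(x_J,\Pi_VG)$. That lemma and the lower bound in Lemma 5 give
$$\kappa\,\mathbb E\min(\bar F,1-\bar F)\le\eta+O(\sigma).$$
Consequently,
$$\mathbb E|\bar P|\ge\mathbb E|2\bar F-1|-O(\sigma)\ge1-2\eta/\kappa-O(\sigma/\kappa).$$

Our bound on $|J|+\dim V$ is $\exp(\mathrm{poly}(1/\epsilon,1/\sigma))$, and it does not depend on $f$, $u$ or $\beta$. By Lemma 12, some $\beta$ of the stated size ensures $\|\bar Q\|_2\le\sigma$. Jensen's inequality gives $\mathbb E|P-Q|\ge\mathbb E|\bar P|-\sigma$, and (5) completes the proof. □

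*Proof of Theorem 2.* Take $\sigma=c\gamma\sqrt\epsilon$ for a small constant $c$, take $\beta$ from Lemma 13, and put $B=1/\beta$. The set $\mathcal H$ of LTFs on $n$ bits is finite and closed under negation. By the minimax theorem,
$$\min_{N\in B\cdot\operatorname{conv}\mathcal H}\mathbb E(1-fN)_+=\max_{w:\{-1,1\}^n\to[0,1]}\Bigl(\mathbb Ew-B\max_{h\in\mathcal H}\mathbb E[wfh]\Bigr).$$
If $wf$ is not $\beta$-uncorrelated, the bracket is negative. Otherwise it is at most $\mathbb Ew=1-\mathbb E|f-wf|$, which Lemma 13 bounds. So some $N\in B\cdot\operatorname{conv}\mathcal H$ satisfies
$$\mathbb E(1-fN)_+\le2\,\mathrm{NS}_\epsilon(f)/\kappa+O(\sigma/\kappa).$$

Sample $m=\lceil B^2/\sigma^2\rceil$ LTFs independently from the convex combination defining $N$. By a variance computation, for some outcome $B$ times their average is within $\sigma$ of $N$ in $L^2$. Use Lemma 3 to replace the sampled functions by $(\sigma/B)$-close LTFs $h_1,\dots,h_m$ with integer weights of magnitude at most $\sqrt n\exp(\mathrm{poly}(1/\epsilon,1/\gamma))$. Then $N'=\frac Bm\sum_ih_i$ satisfies $\|N-N'\|_1\le3\sigma$.

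Let $\theta$ be uniform in $[-1,1]$. For each $x$, the probability that $\operatorname{sgn}(N'(x)-\theta)\ne f(x)$ is at most $\frac12(1-f(x)N'(x))_+$. So for some $\theta$, the circuit $\operatorname{sgn}(\sum_ih_i-\theta m/B)$ has error at most
$$\mathrm{NS}_\epsilon(f)/\kappa+O(\sigma/\kappa)\le\mathrm{NS}_\epsilon(f)/\kappa+\gamma.\qquad\square$$

## 7 Proof of Theorem 3

*Proof of (a).* Choose an integer $a\ge0$ with $8\delta\le2^{-a}<16\delta$, and let $k=\lfloor c/(32\sqrt\epsilon)\rfloor$. For small $c'$ we have $2a\le k$. Given a boolean function $g$ on $k$ bits, let $f$ equal $g$ when $a$ further bits are all $1$, and equal $1$ otherwise. Then
$$\mathrm{NS}_\epsilon(f)\le\epsilon I(f)\le\epsilon\,2^{-a}(2a+k)\le c\delta\sqrt\epsilon .$$

A circuit that is $\delta$-close to $f$ restricts to one that is $1/8$-close to $g$. There are $2^{O(m^2)}$ LTFs on $m$ bits, so circuits with at most $s$ nodes compute at most $2^{O(s(k+s)^2)}$ functions on $k$ bits. Each of these is $1/8$-close to at most $2^{0.55\cdot2^k}$ functions. Hence, for large $k$, some $g$ requires $s\ge2^{k/4}$. □

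*Proof of (b).* First let $a=0$. Take two disjoint blocks $x',x''$ of $m=\lfloor n/2\rfloor$ bits, and form the unit vector $z(x)=(x'\otimes x'')/m$. For a standard Gaussian $A\in\mathbb R^{m^2}$, put $f_A(x)=\operatorname{sgn}\langle A,z(x)\rangle$. Almost surely $f_A$ is balanced. By the law of large numbers,
$$\mathbb E_A\mathrm{NS}_\epsilon(f_A)=\tfrac1\pi\,\mathbb E\arccos\langle z(x),z(y)\rangle\longrightarrow\kappa/2 .$$
For large $n$, Markov's inequality gives $\mathrm{NS}_\epsilon(f_A)\le\kappa/2+\gamma$ with probability at least $\gamma/2$.

Let $\zeta=(\gamma/4)^2$, and let $g_A$ be $\langle A,z(x)\rangle/\zeta$ clipped to $[-1,1]$. Then $\mathbb E_A\|f_A-g_A\|_1\le\zeta$. So $\|f_A-g_A\|_1\le\gamma/4$ except with probability $\gamma/4$.

For a fixed boolean $h$, the map $A\mapsto\mathbb E_x[hg_A]$ is odd. It is $1/(\zeta m)$-Lipschitz, because $\mathbb E_x\langle A,z(x)\rangle^2=|A|^2/m^2$. By Gaussian concentration, it exceeds $\zeta$ with probability at most $e^{-\zeta^4m^2/2}$.

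Threshold circuits with at most $s\le n$ nodes have VC dimension $O(sn\log n)$ (Baum & Haussler, 1989). They therefore have a $\zeta$-net of size $(1/\zeta)^{O(sn\log n)}$ under the uniform distribution (Haussler, 1995). Let $s\le c'n/\log n$ with $c'$ small. By a union bound, with probability $1-o(1)$ every such circuit has correlation at most $3\zeta$ with $g_A$.

For some $A$ all three events hold. Every such circuit then has correlation at most $\gamma$ with $f_A$, and so is at distance more than $1/2-\gamma$ from it.

For $a>0$, construct $f_A$ on $n-a$ bits. Let $f$ equal $f_A$ on a subcube of codimension $a$, which has measure $2\delta$, and equal $1$ elsewhere. Its distance from the circuits above exceeds $2\delta(1/2-\gamma)\ge\delta-\gamma$. A noisy pair has exactly one point in the subcube with probability at most $4\delta a\epsilon$, and $f$ then changes with probability $1/2$. Thus
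$$\mathrm{NS}_\epsilon(f)\le2\delta(\kappa/2+\gamma)+2\delta a\epsilon\le(\kappa+2a\epsilon)\delta+\gamma.\qquad\square$$

## 8 Conclusion and Future Work

For the robust concepts of Deshpande and Karmalkar, at a fixed small error, the worst-case network size is $2^{\tilde\Theta(1/\sqrt\epsilon)}$. One hidden layer with unit weights attains it. For networks with boundedly many nodes, the best constant in an error bound proportional to $\mathrm{NS}_\epsilon$ is exactly $1/\kappa(\epsilon)$, and extra depth does not improve it.

Two questions remain open. Can threshold nodes remove the logarithm from Theorem 1 without settling the corresponding Fourier question? Can a single network have both the size of Theorem 1 and the error of Theorem 2?

## References

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.

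J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.*, 2002.

J. Bourgain and G. Kalai. Influences of variables and threshold intervals under group symmetries. *GAFA*, 1997.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.

A. De, I. Diakonikolas, V. Feldman, and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

A. Deshpande and S. Karmalkar. On robust concepts and small neural nets. 2017.

R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

Y. Filmus and D. Minzer. On the proof of Friedgut's DNF conjecture. arXiv:2611.40054, 2026.

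E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proc. AMS*, 1996.

X. Han. A new bound for the Fourier-Entropy-Influence conjecture. arXiv:2312.08271, 2023.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 1995.

T. Holenstein. Key agreement from weak bit agreement. *STOC*, 2005.

K. Hornik, M. Stinchcombe, and H. White. Multilayer feedforward networks are universal approximators. *Neural Networks*, 1989.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.

E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra. Towards a proof of the Fourier-Entropy conjecture? *GAFA*, 2020.

G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel J. Math.*, 2018.

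E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 2015.

E. Mossel and J. Neeman. Noise stability and correlation with half spaces. arXiv:1603.01799, 2016.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
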